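\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Assump}[Th]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Convergence for nonlinear optimal control]{On the Convergence of Optimistic Policy Iteration for Nonlinear Optimal Control without a Stabilizing Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that optimistic policy iteration for undiscounted nonlinear optimal control needs neither a stabilizing initial policy nor the initial inequality $TJ_0\leq J_0$. In discrete time, it converges globally if the system is locally controllable and the evaluation horizons are bounded. In continuous time, where it is known as integral value iteration, it converges geometrically near the equilibrium for analytic systems with stabilizable linearization, whatever the length of the evaluation interval. Examples show that neither discrete-time hypothesis can be dropped and that global convergence can fail in continuous time.
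\end{abstract}

\maketitle

\section{Introduction}
We study the deterministic system
$$
x_{k+1}=f(x_k,u_k),
$$
with states in $\R^n$ and controls in a closed set $U\subset\R^d$. A transition costs $g(x,u)\geq0$, there is no discounting, and the origin serves as the terminal state. A policy is any mapping $\mu:\R^n\to U$. We write $f_\mu(x)=f(x,\mu(x))$ and $g_\mu(x)=g(x,\mu(x))$, and we use powers of a mapping for its iterates. The cost-to-go of $\mu$ and the optimal cost-to-go are
$$
J^\mu(x)=\sum_{k=0}^\infty g_\mu(f_\mu^k(x)),
\qquad
J^*(x)=\inf_{u_0,u_1,\dots}\ \sum_{k=0}^\infty g(x_k,u_k),\quad x_0=x.
$$
Either may be infinite. The continuous-time version of the problem is set up in Section~3.

Our first assumption concerns regularity and the terminal state.

\begin{Assump}\label{asreg}
The functions $f$ and $g$ are continuous, and the sublevel sets of $g$ in $\R^n\times U$ are compact. There is a control $\bar u$ with $g(0,\bar u)=0$, and $g(x,u)=0$ implies $x=f(x,u)=0$.
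\end{Assump}

By compactness, for every $\delta>0$ there is then a number $\ell(\delta)>0$ such that
\begin{equation}\label{ell}
g(x,u)<\ell(\delta)\quad\Longrightarrow\quad |x|<\delta\ \text{ and }\ |f(x,u)|<\delta.
\end{equation}
The second assumption is local controllability.

\begin{Assump}\label{asctrl}
There is a positive integer $N$ with the following property. For every $\epsilon>0$, every state in some neighborhood of the origin can be driven to the origin in $N$ steps at total cost at most $\epsilon$.
\end{Assump}

By the implicit function theorem, this holds with $N=n$ if $\bar u$ is interior to $U$, $f$ is continuously differentiable near $(0,\bar u)$, and the linearization there is controllable.

For $J:\R^n\to[0,\infty]$, the dynamic programming operators are
$$
(TJ)(x)=\inf_{u\in U}\{g(x,u)+J(f(x,u))\},
\qquad
T_\mu J=g_\mu+J\circ f_\mu.
$$
Both are monotone, and $TJ\leq T_\mu J$. We need one standard fact about value iteration; see Proposition~4(d) of \cite{Be17} and the discussion following it.

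\begin{Prop}\label{propvi}
Under Assumption~\ref{asreg}, the iterates $T^k0$ of the zero function are lower semicontinuous and increase pointwise to $J^*$.
\end{Prop}

For finite-valued $J$, the definition of $T_\mu$ gives
\begin{equation}\label{rollout}
T_\mu^kJ=\sum_{l=0}^{k-1}g_\mu\circ f_\mu^l+J\circ f_\mu^k,
\qquad
T_\mu^{k+1}J-T_\mu^kJ=(T_\mu J-J)\circ f_\mu^k.
\end{equation}
Let $\mathcal J$ be the class of functions $J:\R^n\to[0,\infty)$ that are bounded on bounded sets, vanish at the origin, and are continuous there. A nonnegative function lying below a member of $\mathcal J$ is also in $\mathcal J$.

\begin{Lemma}\label{lmclass}
Under Assumption~\ref{asreg}, if $g_\mu$ and $J$ belong to $\mathcal J$, then so does $T_\mu J$.
\end{Lemma}
\begin{proof}
When $x$ ranges over a bounded set, $(x,\mu(x))$ stays in a compact sublevel set of $g$. Hence $f_\mu$ is bounded on bounded sets. By \eqref{ell}, $f_\mu$ vanishes at the origin and is continuous there. Thus $J\circ f_\mu\in\mathcal J$.
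\end{proof}

Policy iteration alternates between choosing a policy $\mu$ that is greedy for the current function $J$ and replacing $J$ by $J^\mu$. It has to be started from a policy of finite cost, which for an unstable system means that a stabilizing feedback must already be known. Optimistic policy iteration, also called modified or generalized policy iteration, replaces $J$ by $T_\mu^mJ$ for a finite $m$. This update makes sense whether or not $\mu$ is stabilizing, so the algorithm can be started anywhere, for instance at $J_0=0$. The question is whether it then converges.

The existing theory largely avoids this question through the initialization. In discrete time, Bertsekas \cite[Proposition~6]{Be17} and Luo et al.\ \cite{Luo17} assume $TJ_0\leq J_0$, which forces the first greedy policy to have finite cost. Liu, Wei and Yan \cite{LWY15} start from an admissible policy. Wei, Liu and Yang \cite{WLY15} allow a general $J_0$, subject to convergence criteria that bound the ratio of successive iterates. A convergence statement for a multistep scheme started at $J_0=0$ appears in \cite{Wang23}. We will see that, for general nonlinear systems, stabilizability is not enough even for that starting point.

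In continuous time, the algorithm was proposed by Vrabie, Lewis and their coauthors \cite{VALW07,VL09,LVV12}, partly in order to dispense with the stabilizing initial gain of Kleinman's method \cite{Kl68}. To our knowledge, its convergence from a general starting point has remained open, even for linear systems. For those systems, Lee, Park and Choi \cite{LPC14} obtain local convergence, and monotone convergence under matrix inequality conditions. Bian and Jiang \cite{BJ16} obtain global convergence for a different algorithm, which uses vanishing stepsizes and resets.

Our starting point is Chen's analysis \cite{Ch18} of the finite stochastic shortest path problem, which builds on an argument of Tsitsiklis \cite{Ts02}. There the Bellman residual $TJ_t-J_t$ is shown to obey a one-sided recursion. Its positive part tends to zero, and a finite rollout can then be bounded by one step of value iteration. That analysis assumes that every policy is proper, which makes the iterates bounded from the outset. In our setting boundedness is the main difficulty, so we reverse the order of the argument. Measured against the current iterate, the positive part of the residual cannot increase, even while the policies are unstable. We derive bounds on the iterates from this fact, and only then show that the positive part vanishes. Section~2 carries this out in discrete time and Section~3 in continuous time.

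\section{Multistep optimistic policy iteration}
Fix $J_0\in\mathcal J$, integers $1\leq m_t\leq\bar m$, and tolerances $\epsilon_t\geq0$ with $\epsilon_t\to0$. Set $\mu_{-1}\equiv\bar u$. At iteration $t\geq0$, choose a policy satisfying
\begin{equation}\label{improve}
T_{\mu_t}J_t\leq\min\{TJ_t+\epsilon_t,\ T_{\mu_{t-1}}J_t\},
\end{equation}
and put
\begin{equation}\label{update}
J_{t+1}=T_{\mu_t}^{m_t}J_t.
\end{equation}
Every greedy policy, that is, every policy with $T_{\mu_t}J_t=TJ_t$, satisfies \eqref{improve}. We allow a tolerance because the infimum defining $TJ_t$ need not be attained. If $\epsilon_t>0$, one can always meet \eqref{improve} by taking, at each state, the better of an $\epsilon_t$-minimizer and the previous action.

\begin{Th}\label{main}
Under Assumptions~\ref{asreg} and~\ref{asctrl}, for every $J_0\in\mathcal J$, the sequence generated by \eqref{improve} and \eqref{update} converges pointwise to $J^*$. The convergence is uniform on every compact set $K\subset\{J^*<\infty\}$. Moreover, given such a set $K$ and $\rho>0$, for all sufficiently large $t$, every trajectory of $\mu_t$ that starts in $K$ eventually stays within distance $\rho$ of the origin.
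\end{Th}

The proof rests on four lemmas, in which both assumptions are in force. Since $g_{\mu_t}\leq T_{\mu_t}J_t\leq T_{\mu_{t-1}}J_t$, Lemma~\ref{lmclass} and induction show that $g_{\mu_t}$, $J_t$ and $T_{\mu_t}J_t$ belong to $\mathcal J$ for every $t$. Define
\begin{equation}\label{dfct}
r_t=T_{\mu_t}J_t-J_t,
\qquad
c_t(s)=\sup\{r_t(x):J_t(x)\leq s\},\quad s\geq0.
\end{equation}
Each $c_t$ is nondecreasing, and it is nonnegative because $r_t(0)=J_t(0)=0$. This function takes the place of the largest component of the residual in \cite{Ch18}.

\begin{Lemma}\label{lmmono}
For every $x$, the state $y=f_{\mu_t}^{m_t}(x)$ satisfies
\begin{equation}\label{transport}
r_{t+1}(x)\leq r_t(y),
\qquad
J_{t+1}(x)\geq g_{\mu_t}(x)+J_t(y).
\end{equation}
Consequently $c_{t+1}\leq c_t$. In addition, $c_1$ is finite, and $c_1(s)\to0$ as $s\downarrow0$.
\end{Lemma}
\begin{proof}
By \eqref{improve} and \eqref{update},
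$$
r_{t+1}\leq T_{\mu_t}J_{t+1}-J_{t+1}=T_{\mu_t}^{m_t+1}J_t-T_{\mu_t}^{m_t}J_t.
$$
Both parts of \eqref{transport} now follow from \eqref{rollout}. If $J_{t+1}(x)\leq s$, then $J_t(y)\leq s$, and so $r_{t+1}(x)\leq c_t(s)$.

Since $J_1\geq g_{\mu_0}$, the set $\{J_1\leq s\}$ is bounded, and by \eqref{ell} it lies in the ball of radius $\delta$ when $s<\ell(\delta)$. The claims about $c_1$ follow from $r_1\leq T_{\mu_1}J_1\in\mathcal J$.
\end{proof}

For $t\geq1$, let $\Psi_t(s)=s+c_t(s)$.

\begin{Lemma}\label{lmstep}
For every $t\geq1$ and every $x$,
\begin{equation}\label{keyest}
J_{t+1}(x)\leq\Psi_t^{\bar m}\bigl((TJ_t)(x)+\epsilon_t\bigr).
\end{equation}
\end{Lemma}
\begin{proof}
Put $s_k=(T_{\mu_t}^kJ_t)(x)$ and $x_k=f_{\mu_t}^k(x)$. By \eqref{rollout}, we have $J_t(x_k)\leq s_k$ and
$$
s_{k+1}=s_k+r_t(x_k)\leq\Psi_t(s_k).
$$
Also $s_1\leq(TJ_t)(x)+\epsilon_t$. The result follows because $\Psi_t$ is nondecreasing, $\Psi_t(s)\geq s$, and $m_t\leq\bar m$.
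\end{proof}

\begin{Lemma}\label{lmbounded}
For every $\eta>0$, there exist $\delta>0$ and $t_0\geq1$ such that
$$
J_t(x)\leq\eta,\qquad\forall\,|x|<\delta,\quad\forall\,t\geq t_0.
$$
\end{Lemma}
\begin{proof}
For $\epsilon>0$, define $b_0=0$ and $b_{i+1}=\Psi_1^{\bar m}(2\epsilon+b_i)$. By Lemma~\ref{lmmono}, $b_N\to0$ as $\epsilon\downarrow0$. Fix $\epsilon$ with $b_N\leq\eta$. Choose $\delta$ from Assumption~\ref{asctrl} for this $\epsilon$, and choose $t_0>N$ so that $\epsilon_j\leq\epsilon$ for all $j\geq t_0-N$.

If $|x|<\delta$, there is a trajectory $x=x_0,\dots,x_N=0$ of cost at most $\epsilon$. For $t\geq t_0$, Lemma~\ref{lmstep} and the inequalities $\Psi_j\leq\Psi_1$ give
$$
J_{t-i}(x_i)\leq\Psi_1^{\bar m}\bigl(2\epsilon+J_{t-i-1}(x_{i+1})\bigr),\qquad0\leq i<N.
$$
Since $J_{t-N}(0)=0$, we conclude that $J_t(x)\leq b_N$.
\end{proof}

\begin{Lemma}\label{lmct}
For every $s\geq0$, we have $c_t(s)\to0$ and $\Psi_t^{\bar m}(s)\to s$ as $t\to\infty$.
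\end{Lemma}
\begin{proof}
Fix $\eta>0$, take $\delta$ and $t_0$ from Lemma~\ref{lmbounded}, and let $t>t_0+s/\ell(\delta)$. Suppose that $J_t(x)\leq s$. Set $y_t=x$ and
$$
y_j=f_{\mu_j}^{m_j}(y_{j+1}),\qquad j=t-1,\dots,t_0.
$$
Repeated use of \eqref{transport} shows that $r_t(x)\leq r_j(y_j)$ for $t_0\leq j\leq t$, and that
$$
\sum_{j=t_0+1}^{t}g_{\mu_{j-1}}(y_j)\leq s.
$$
Some term of this sum is smaller than $\ell(\delta)$. For its index $j$ we have $|y_j|<\delta$, and hence $J_j(y_j)\leq\eta$. Therefore
$$
r_t(x)\leq r_j(y_j)\leq c_j(\eta)\leq c_1(\eta).
$$
Thus $\limsup_tc_t(s)\leq c_1(\eta)$, and letting $\eta\downarrow0$ proves the first claim. As soon as $\bar m\,c_t(s+1)\leq1$, we have
$$
s\leq\Psi_t^{\bar m}(s)\leq s+\bar m\,c_t(s+1),
$$
which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For the upper bound, define
$$
\bar J(x)=\limsup_{t\to\infty,\ y\to x}J_t(y).
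$$
By Lemma~\ref{lmbounded}, $\bar J$ vanishes at the origin and is continuous there. Suppose that $g(x,u)+\bar J(f(x,u))<s<\infty$. Since $f$ and $g$ are continuous, $(TJ_t)(y)+\epsilon_t\leq s$ for all large $t$ and all $y$ near $x$. Lemmas~\ref{lmstep} and~\ref{lmct} then give $\bar J(x)\leq s$. Hence
$$
\bar J(x)\leq g(x,u)+\bar J(f(x,u)),\qquad\forall x,\ \forall u.
$$
Iterate this inequality along any trajectory of finite cost. By \eqref{ell} the trajectory tends to the origin, so the last term tends to zero. It follows that $\bar J\leq J^*$.

For the lower bound, $J_{t+1}\geq T^{m_t}J_t$ and Proposition~\ref{propvi} give $J_t\geq T^k0$ whenever $t\geq k$. By lower semicontinuity,
$$
\liminf_{t\to\infty,\ y\to x}J_t(y)\geq\sup_k\,(T^k0)(x)=J^*(x).
$$
Thus $J_t(y)\to J^*(x)$ as $t\to\infty$ and $y\to x$. This gives pointwise convergence and continuity of $J^*$ wherever it is finite. A finite cover of $K$ then gives uniform convergence on $K$.

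For the last assertion, fix $0<\eta<\ell(\rho)$ and take $\delta,t_0$ from Lemma~\ref{lmbounded}. Choose $s>\max\{\eta,\max_KJ^*\}$. Let $t\geq t_0$ be so large that $J_t\leq s$ on $K$ and $c_t(s)\leq\ell(\delta)/2$. Recall that $J_t\circ f_{\mu_t}=J_t+r_t-g_{\mu_t}$. Separating the cases $g_{\mu_t}(x)<\ell(\delta)$ and $g_{\mu_t}(x)\geq\ell(\delta)$, we obtain
$$
J_t(f_{\mu_t}(x))\leq\max\{\eta,\ J_t(x)-\ell(\delta)/2\}\qquad\text{whenever }J_t(x)\leq s.
$$
Every trajectory from $K$ therefore enters $\{J_t\leq\eta\}$ and stays there. This set lies in the ball of radius $\rho$, because $J_t\geq g_{\mu_{t-1}}$.
\end{proof}

The next proposition shows that local controllability cannot be replaced by stabilizability and that the bound on the horizons cannot be omitted. The first example adapts the periodicity obstruction known from average-reward problems \cite{vdW80}.

\begin{Prop}\label{propsharp}
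In each of the following cases there is a problem satisfying Assumption~\ref{asreg}, with $n=1$ and $J^*$ finite everywhere, for which the algorithm with $J_0=0$ and greedy policies produces $J_t(1)\to\infty$.
\begin{enumerate}
\item[(a)] Some policy is globally exponentially stabilizing, and $m_t=2$ for all $t$.
\item[(b)] Assumption~\ref{asctrl} holds, and the horizons $m_t$ are finite but unbounded.
\end{enumerate}
\end{Prop}
\begin{proof}
(a) Let $U=\{-2,\frac12,21\}$. Put $f(x,u)=ux$ for $x\geq0$ and $f(x,u)=-2x$ for $x\leq0$. Let $g(x,u)=|x|$, except that $g(x,21)=x/2$ for $x\geq0$. The constant policy $\frac12$ is exponentially stabilizing and costs at most $5|x|$.

The action matters only at positive states. There $\mu_0=21$, so $J_1(x)=11x$ for $x\geq0$ and $J_1(x)=2|x|$ for $x\leq0$. Suppose that $J_t$ equals $\alpha_tx$ and $\beta_t|x|$ on these half-lines, with $\alpha_t=4\beta_t+3$, as it does for $t=1$. At $x>0$, the three actions have values
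$$
(1+2\beta_t)x,\qquad(1+\alpha_t/2)x,\qquad(\tfrac12+21\alpha_t)x.
$$
The first is strictly smallest. Hence $\alpha_{t+1}=4\alpha_t+3$ and $\beta_{t+1}=4\beta_t+3$. The relation between the two slopes is preserved, and both tend to infinity.

(b) Let $U=\{0\}\cup\{2^{-j}:j\geq1\}$, $f(x,u)=u$, and $g(x,u)=x^2+|x-u|$. Assumption~\ref{asctrl} holds with $N=1$, and $J^*(x)\leq x^2+|x|$. Leaving a nonzero state $y\in U$ costs at least $y/2$. By induction on $t$, the greedy action at all sufficiently small $y\in U$ is therefore to stay, and
$$
J_t(y)=(m_0+\dots+m_{t-1})\,y^2
$$
for such $y$. Thus $J_t$ is continuous on $U$, greedy policies exist, and $J_t(u)-u$ has a negative minimum over $U$. Let $u_t>0$ be the smallest minimizer. It is a greedy action both at the state $1$ and at the state $u_t$. With this choice, $J_{t+1}(1)\geq(m_t-1)u_t^2$, and it suffices to take $m_t\geq1+t/u_t^2$.
\end{proof}

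\section{Integral optimistic policy iteration}
We turn to the continuous-time problem
$$
\dot x=a(x)+b(x)u,
\qquad
J^*(x(0))=\inf_{u(\cdot)}\int_0^\infty\bigl(q(x)+u^\top Ru\bigr)\,ds,
$$
with unconstrained controls and $R\succ0$. Here $\succ$ and $\succeq$ refer to the usual order on symmetric matrices.

\begin{Assump}\label{asct}
The functions $a$, $b$, $q$ are real-analytic on $\R^n$, with $a(0)=0$ and $q(x)>0$ for $x\neq0$. Near the origin, $q(x)=x^\top Qx+O(|x|^3)$ with $Q\succ0$. The pair $(A,B)=(Da(0),b(0))$ is stabilizable.
\end{Assump}

Write $\mathcal G(x)=b(x)R^{-1}b(x)^\top$, $G=\mathcal G(0)$, and
$$
\Ric(P)=A^\top P+PA+Q-PGP.
$$
We use the following classical results; see \cite{LR95} for (a) and \cite{Lu69} for (b).

\begin{Prop}\label{prophjb}
Let Assumption~\ref{asct} hold.
\begin{enumerate}
\item[(a)] The equation $\Ric(P)=0$ has exactly one solution $P^*\succeq0$. It is positive definite, and $A-GP^*$ is Hurwitz.
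\item[(b)] Near the origin there is a real-analytic function $V(x)=x^\top P^*x+O(|x|^3)$ satisfying
\begin{equation}\label{hjb}
q+\nabla V^\top a-\tfrac14\nabla V^\top\mathcal G\,\nabla V=0.
\end{equation}
\end{enumerate}
\end{Prop}

Near the origin $V=J^*$, and $\mu^*=-\frac12R^{-1}b^\top\nabla V$ is optimal. Indeed, by \eqref{hjb}, this feedback has cost $V$, and no trajectory that stays in a small ball does better. On a fixed annulus inside that ball we have $|\dot x|\leq C(q+u^\top Ru)$, so crossing the annulus has a cost bounded away from zero.

The algorithm has one parameter, the length $h>0$ of the evaluation interval. Given $J_t$, it sets
\begin{equation}\label{update2}
\mu_t=-\tfrac12R^{-1}b^\top\nabla J_t,
\qquad
J_{t+1}(x)=\int_0^h\bigl(q+\mu_t^\top R\mu_t\bigr)(x(s))\,ds+J_t(x(h)),
\end{equation}
where $x(\cdot)$ is the trajectory of $\mu_t$ from $x$. The new function is defined at those $x$ whose trajectory stays in the domain of $J_t$ up to time $h$.

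Two limiting cases are familiar. As $h\to\infty$, with $\mu_t$ stabilizing, \eqref{update2} becomes policy iteration. As $h\to0$, it formally becomes the time-dependent Hamilton--Jacobi--Bellman equation. For fixed $h$ the scheme is usually called integral value iteration. However, $\mu_t$ does not in general minimize the cost over the interval, so the monotonicity argument for value iteration does not apply.

\begin{Th}\label{main2}
Let Assumption~\ref{asct} hold. Let $h>0$, and let $J_0$ be nonnegative and real-analytic near the origin, with $J_0(0)=0$. Then there are a neighborhood $\Omega$ of the origin and constants $C$ and $\theta\in(0,1)$ such that all the iterates in \eqref{update2} are defined on $\Omega$ and
$$
|J_t(x)-J^*(x)|\leq C\theta^t|x|^2,
\qquad
|\mu_t(x)-\mu^*(x)|\leq C\theta^t|x|,
\qquad\forall x\in\Omega.
$$
For all sufficiently large $t$, the policy $\mu_t$ drives every state of $\Omega$ to the origin exponentially. If $a$ is linear, $b$ is constant, and $q$ and $J_0$ are quadratic, one may take $\Omega=\R^n$.
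\end{Th}

In general $\Omega$ depends on $J_0$ and $h$. Most of the proof concerns the quadratic parts of the iterates. Suppose that $J_t(x)=x^\top P_tx+O(|x|^3)$ is analytic near the origin, with $P_t\succeq0$, as is the case for $t=0$. The origin is then an equilibrium of the closed loop, with linearization $F_t=A-GP_t$. Hence $J_{t+1}$ is defined near the origin and has the same form, with
\begin{equation}\label{matrixupdate}
P_{t+1}=e^{hF_t^\top}P_te^{hF_t}+\int_0^he^{sF_t^\top}(Q+P_tGP_t)e^{sF_t}\,ds.
\end{equation}
In particular, $P_t\succ0$ for $t\geq1$. For any symmetric $Z$,
$$
F_t^\top Z+ZF_t+Q+P_tGP_t=\Ric(Z)+(P_t-Z)G(P_t-Z).
$$
Integrating the derivative of $e^{sF_t^\top}Ze^{sF_t}$, we can therefore rewrite \eqref{matrixupdate} as
\begin{equation}\label{shift}
\begin{aligned}
P_{t+1}-Z={}&e^{hF_t^\top}(P_t-Z)e^{hF_t}\\
&+\int_0^he^{sF_t^\top}\bigl(\Ric(Z)+(P_t-Z)G(P_t-Z)\bigr)e^{sF_t}\,ds.
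\end{aligned}
\end{equation}
The residual is now $\Ric(P_t)$. In analogy with \eqref{dfct}, we measure it by the scalar
$$
c_t=\min\{c\geq0:\Ric(P_t)\preceq cP_t\},\qquad t\geq1.
$$
The next three lemmas play the roles of Lemmas~\ref{lmmono}, \ref{lmbounded} and~\ref{lmct}.

\begin{Lemma}\label{lmmono2}
For $t\geq1$,
\begin{equation}\label{transport2}
\Ric(P_{t+1})\preceq c_t\,e^{hF_t^\top}P_te^{hF_t},
\end{equation}
and consequently $c_{t+1}\leq c_t$. Moreover, there is $\kappa>0$ such that $P_t\succeq\kappa I$ for all $t\geq1$.
\end{Lemma}
\begin{proof}
Taking $Z=P_t$ in \eqref{shift} gives
\begin{equation}\label{increment}
\Delta:=P_{t+1}-P_t=\int_0^he^{sF_t^\top}\Ric(P_t)e^{sF_t}\,ds.
\end{equation}
Therefore
$$
\Ric(P_{t+1})=\Ric(P_t)+F_t^\top\Delta+\Delta F_t-\Delta G\Delta
=e^{hF_t^\top}\Ric(P_t)e^{hF_t}-\Delta G\Delta.
$$
This proves \eqref{transport2}, whose right-hand side is at most $c_tP_{t+1}$ by \eqref{matrixupdate}.

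For small $\kappa>0$ we have $P_1\succeq\kappa I$ and $\Ric(\kappa I)\succeq0$. The lower bound follows by induction from \eqref{shift} with $Z=\kappa I$.
\end{proof}

The proof of Lemma~\ref{lmbounded} does not carry over, because $\mu_t$ is greedy only at the first instant of the interval. We show instead that a large feedback gain cannot grow, regardless of whether it is stabilizing.

\begin{Lemma}\label{lmbounded2}
The sequence $\tau_t=\tr(GP_t)$ is bounded. If $(A,B)$ is controllable, the sequence $P_t$ is bounded as well.
\end{Lemma}
\begin{proof}
Let $\sigma=c_1$. Fix $t\geq1$, write $P=P_t$, and set
$$
\hat A=P^{1/2}\bigl(A-\tfrac\sigma2I\bigr)P^{-1/2},
\qquad
\hat G=P^{1/2}GP^{1/2},
\qquad
\hat Q=P^{-1/2}QP^{-1/2}.
$$
Then $\tr\hat G=\tau_t$. By Lemma~\ref{lmmono2}, $\Ric(P)\preceq\sigma P$, which is equivalent to
\begin{equation}\label{dfS}
S:=\hat G-\hat A-\hat A^\top\succeq\hat Q.
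\end{equation}
The matrix $\hat F=\hat A-\hat G$ satisfies $\hat F+\hat F^\top=-\hat G-S\prec0$, so it is Hurwitz. Define
$$
\Sigma(s)=e^{s\hat F}\hat Ge^{s\hat F^\top},
\qquad
W=\int_0^\infty\Sigma(s)\,ds,
\qquad
D=\int_0^\infty e^{s\hat F}Se^{s\hat F^\top}\,ds.
$$
These matrices are positive semidefinite, and
\begin{equation}\label{gramian}
W+D=I,\qquad\hat FD+D\hat F^\top=-S.
\end{equation}

Put $\phi(s)=\tr\Sigma(s)$ and $\psi(s)=\tr((\hat G+\hat Q)\Sigma(s))$. Then
$$
-\phi'(s)=\tr((\hat G+S)\Sigma(s))\geq\psi(s)\geq0,
\qquad
\int_0^\infty\phi(s)\,ds=\tr W\leq n.
$$
In particular, $\phi(h)\leq n/h$. Multiply \eqref{matrixupdate} by $G$ and take the trace. Using $P^{1/2}e^{sF_t}Ge^{sF_t^\top}P^{1/2}=e^{\sigma s}\Sigma(s)$ and then integrating by parts, we get
$$
\begin{aligned}
\tau_{t+1}
&=e^{\sigma h}\phi(h)+\int_0^he^{\sigma s}\psi(s)\,ds\\
&\leq e^{\sigma h}\phi(h)-\int_0^h(e^{\sigma s}-1)\phi'(s)\,ds+\int_0^\infty\psi(s)\,ds\\
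&=\phi(h)+\sigma\int_0^he^{\sigma s}\phi(s)\,ds+\tr(\hat QW)+\tr(\hat GW).
\end{aligned}
$$
Since $W=I-D$ and $\tr\hat Q\leq\kappa^{-1}\tr Q$, it follows that
\begin{equation}\label{gain}
\tau_{t+1}\leq\tau_t-\tr(\hat GD)+C_0,
\qquad
C_0=\frac nh+\sigma ne^{\sigma h}+\frac{\tr Q}{\kappa}.
\end{equation}
By \eqref{dfS} and \eqref{gramian}, Lemma~\ref{lmnil} applies with $A_0=A-\frac\sigma2I$. It gives a threshold $\bar\tau$, independent of $t$, such that $\tr(\hat GD)\geq C_0$ whenever $\tau_t\geq\bar\tau$. Thus \eqref{gain} implies $\tau_t\leq\max\{\tau_1,\bar\tau+C_0\}$ for all $t\geq1$.

Finally, \eqref{dfS} gives $\hat A+\hat A^\top\preceq\tau_tI$, so $\|e^{s\hat A}\|^2\leq e^{\tau_ts}$ for $s\geq0$. With $\Gamma=\int_0^1e^{sA}Ge^{sA^\top}ds$, we obtain
$$
\tr(P_t\Gamma)=\int_0^1e^{\sigma s}\tr\bigl(e^{s\hat A}\hat Ge^{s\hat A^\top}\bigr)\,ds\leq\tau_te^{\sigma+\tau_t}.
$$
If $(A,B)$ is controllable, then $\Gamma\succ0$, and this bounds $P_t$.
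\end{proof}

\begin{Lemma}\label{lmct2}
The sequence $P_t$ converges to $P^*$.
\end{Lemma}
\begin{proof}
Suppose first that $(A,B)$ is controllable. By Lemma~\ref{lmbounded2}, $P_t$ and $F_t$ are bounded. Hence there is $\delta\in(0,1)$ such that, for all $t$,
$$
\int_0^he^{sF_t^\top}Qe^{sF_t}\,ds\succeq\delta P_{t+1},
\qquad
\int_0^he^{sF_t}e^{sF_t^\top}\,ds\succeq\delta I.
$$
The first inequality, \eqref{matrixupdate} and \eqref{transport2} give $c_{t+1}\leq(1-\delta)c_t$. Let $H_t=c_tP_t-\Ric(P_t)\succeq0$. The second inequality and \eqref{increment} give
$$
\tr P_{t+1}\leq\tr P_t+Cc_t-\delta\tr H_t
$$
for a constant $C$. Summing over $t$ shows that $H_t\to0$, and so $\Ric(P_t)\to0$. By Proposition~\ref{prophjb}(a), the only limit point of $P_t$ is $P^*$.

In general, choose an orthonormal basis whose first vectors span the controllable subspace. Then
$$
G=\begin{pmatrix}G^{11}&0\\0&0\end{pmatrix},
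\qquad
F_t=\begin{pmatrix}A^{11}-G^{11}P_t^{11}&A^{12}-G^{11}P_t^{12}\\0&A^{22}\end{pmatrix},
$$
and $A^{22}$ is Hurwitz. The block $P_t^{11}$ obeys \eqref{matrixupdate} with the controllable data $A^{11},G^{11},Q^{11}$, and $(P^*)^{11}$ solves the corresponding Riccati equation. Put $X_t=P_t-P^*$. By the first part, $X_t^{11}\to0$, and $F_t^{11}$ tends to a Hurwitz matrix $F$.

The matrix $M=e^{sF_t}$ is block upper triangular. Uniformly for $0\leq s\leq h$, its diagonal blocks are bounded and
$$
M^{12}=\int_0^se^{(s-s')F_t^{11}}F_t^{12}e^{s'A^{22}}\,ds'=O(1+\|X_t^{12}\|).
$$
For any symmetric $Y$, we have $(M^\top YM)^{12}=(M^{11})^\top(Y^{11}M^{12}+Y^{12}M^{22})$. Also $(X_tGX_t)^{1j}=X_t^{11}G^{11}X_t^{1j}$ for $j=1,2$. Hence \eqref{shift} with $Z=P^*$ gives
$$
X_{t+1}^{12}=e^{hF^\top}X_t^{12}e^{hA^{22}}+o\bigl(1+\|X_t^{12}\|\bigr).
$$
The linear map on the right has spectral radius less than one, so it is a contraction in some norm. Therefore $X_t^{12}\to0$. It follows that $F_t$ is bounded and $X_tGX_t\to0$, and \eqref{shift} now gives
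$$
X_{t+1}^{22}=e^{h(A^{22})^\top}X_t^{22}e^{hA^{22}}+o(1).
$$
For the same reason, $X_t^{22}\to0$.
\end{proof}

It remains to pass from the quadratic parts to the functions themselves. Each iteration takes a derivative, and we pay for it by shrinking a complex ball slightly, as is customary for Newton schemes in spaces of analytic functions. Let $\mathbb B_\rho$ be the open Euclidean ball of radius $\rho$ in $\mathbb C^n$. For $E$ holomorphic on $\mathbb B_\rho$, put
$$
\|E\|_\rho=\sup_{0<|z|<\rho}\frac{|E(z)|}{|z|^2}.
$$

\begin{proof}[Proof of Theorem~\ref{main2}]
Let $E_t=J_t-V$ and $v=a+b\mu^*$. The closed loop of $\mu_t$ is $\dot x=v-\frac12\mathcal G\nabla E_t$. Completing the square in \eqref{hjb} gives
$$
q+\mu_t^\top R\mu_t+\nabla V^\top(a+b\mu_t)=\tfrac14\nabla E_t^\top\mathcal G\,\nabla E_t.
$$
Integrating along the closed loop, we obtain
\begin{equation}\label{error}
E_{t+1}(x)=E_t(x(h))+\frac14\int_0^h\bigl(\nabla E_t^\top\mathcal G\,\nabla E_t\bigr)(x(s))\,ds.
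\end{equation}

The algorithm commutes with linear changes of coordinates, so we may assume that $P^*=I$. Then $Dv(0)+Dv(0)^\top=-Q-G\prec0$. Hence there are $\rho_0,\alpha,L>0$ such that $V$, $v$ and $\mathcal G$ extend holomorphically to $\mathbb B_{\rho_0}$ and satisfy
\begin{equation}\label{dissipative}
\operatorname{Re}\bigl(\bar z^\top v(z)\bigr)\leq-2\alpha|z|^2,
\qquad
\|\mathcal G(z)\|\leq L,
\qquad\forall z\in\mathbb B_{\rho_0}.
\end{equation}
Choose $\theta\in(e^{-\alpha h},1)$, then $\Lambda>0$, and then $\eta>0$, so that
$$
e^{-2\alpha h}+\frac{4Lh}{\Lambda^2}\leq\theta^2,
\qquad
\Lambda\eta\leq\frac12,
\qquad
2L\eta\leq\alpha\Lambda.
$$
By Lemma~\ref{lmct2}, $\|P_{t_0}-P^*\|<\eta^2$ for some $t_0$. Take $\rho\leq\rho_0$ so small that $J_0,\dots,J_{t_0}$ are defined on the closed real ball of radius $\rho$, and that $E_{t_0}$ extends holomorphically to $\mathbb B_\rho$ with $\|E_{t_0}\|_\rho\leq\eta^2$. Set
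$$
\delta_j=\Lambda\eta\,\theta^j,
\qquad
\rho^{(j)}=\rho\prod_{i<j}(1-\delta_i).
$$
Apply Lemma~\ref{lmcauchy} repeatedly to \eqref{error}, with $\epsilon=\eta^2\theta^{2j}$ and $\delta=\delta_j$. By induction,
$$
\|E_{t_0+j}\|_{\rho^{(j)}}\leq\eta^2\theta^{2j},\qquad\forall j\geq0.
$$
The same lemma shows that $|\nabla E_{t_0+j}(z)|\leq4\eta\Lambda^{-1}\theta^j|z|$ on $\mathbb B_{\rho^{(j+1)}}$, and that the trajectories of $\mu_{t_0+j}$ from this ball satisfy $|x(s)|\leq e^{-\alpha s}|x(0)|$.

Since $\sum_j\delta_j<\infty$, the radii $\rho^{(j)}$ have a positive limit. Let $\Omega$ be the open real ball of that radius. The asserted bounds hold on $\Omega$ for $t\geq t_0$, and increasing $C$ covers the earlier iterates. In the linear-quadratic case $J^*$ and all $J_t$ are quadratic, so the conclusions extend to $\R^n$ by homogeneity.
\end{proof}

In contrast with Theorem~\ref{main}, local controllability does not make the convergence global.

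\begin{Prop}\label{proplocal}
There is a polynomial problem satisfying Assumption~\ref{asct}, with $(A,B)$ controllable, and a state $\bar x$ with $J^*(\bar x)<\infty$, such that for every $h>0$ the iteration \eqref{update2} started at $J_0=0$ gives $J_t(\bar x)=th$.
\end{Prop}
\begin{proof}
Take $q(x)=|x|^2$, $R=1$, and
$$
\dot x_1=(x_1-1)^2(x_2-x_1)-x_1x_2^2,
\qquad
\dot x_2=u.
$$
The linearization at the origin is $\dot x_1=x_2-x_1$, $\dot x_2=u$, which is controllable. Let $\bar x=e_1=(1,0)^\top$. Starting from $\bar x$, use the control that produces $x_2(s)=\epsilon\sin s$ on $[0,\pi]$. For small $\epsilon>0$, the coordinate $x_1$ stays near $1$ and strictly decreases, so $x_1(\pi)\in(0,1)$. With $u=0$ afterwards, the state converges exponentially to the origin. Thus $J^*(\bar x)<\infty$.

Suppose that $J_t$ is analytic near $\bar x$, with $J_t(\bar x)=th$ and $\nabla J_t(\bar x)=2th\,e_1$. Then $\mu_t(\bar x)=0$, so $\bar x$ is an equilibrium of the closed loop. Hence $J_{t+1}$ is analytic near $\bar x$, and $J_{t+1}(\bar x)=(t+1)h$. The closed-loop Jacobian $F$ at $\bar x$ has zero first row, so $e^{sF^\top}e_1=e_1$. Differentiating \eqref{update2} gives
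$$
\nabla J_{t+1}(\bar x)=\int_0^h2e^{sF^\top}e_1\,ds+e^{hF^\top}\nabla J_t(\bar x)=2(t+1)h\,e_1.
$$
This completes the induction.
\end{proof}

\appendix
\section{Auxiliary matrix and Cauchy estimates}

This appendix contains the two estimates deferred from Section~3. One supplies the negative term in \eqref{gain}, and the other controls a single step of \eqref{error}.

\begin{Lemma}\label{lmnil}
For every real square matrix $A_0$ and every $C_0>0$, there is a number $\bar\tau$ with the following property. Suppose that $\hat A$ is a real matrix similar to $A_0$, and that $\hat G\succeq0$, $S\succeq0$ and $0\preceq D\preceq I$ satisfy
$$
\hat A+\hat A^\top=\hat G-S,
\qquad
(\hat A-\hat G)D+D(\hat A-\hat G)^\top=-S.
$$
If $\tr\hat G\geq\bar\tau$, then $\tr(\hat GD)\geq C_0$.
\end{Lemma}
\begin{proof}
Otherwise there is a sequence of such quadruples with $\tau=\tr\hat G\to\infty$ and $\tr(\hat GD)<C_0$. Since $\tr S=\tau-2\tr A_0$, the matrices $\hat G/\tau$ and $S/\tau$ are bounded. In the Frobenius norm,
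$$
\|\hat A\|_F^2=\tfrac12\|\hat A+\hat A^\top\|_F^2-\tr(\hat A^2)=\tfrac12\|\hat G-S\|_F^2-\tr(A_0^2),
$$
so $\hat A/\tau$ is bounded too. Along a subsequence,
$$
(\hat A/\tau,\ \hat G/\tau,\ S/\tau,\ D)\to(A_\infty,G_\infty,S_\infty,D_\infty).
$$
The eigenvalues of $\hat A/\tau$ tend to zero, so $A_\infty$ is nilpotent. The other three limits are positive semidefinite, with $\tr G_\infty=1$ and $\tr(G_\infty D_\infty)=0$. Hence $G_\infty D_\infty=D_\infty G_\infty=0$, and
$$
A_\infty+A_\infty^\top=G_\infty-S_\infty,
\qquad
A_\infty D_\infty+D_\infty A_\infty^\top=-S_\infty.
$$

Let $\mathcal N=\ker D_\infty$, which contains the range of $G_\infty$. For $w\in\mathcal N$, the second equation gives $w^\top S_\infty w=0$. Thus $S_\infty w=0$, and the same equation gives $D_\infty A_\infty^\top w=0$. So $\mathcal N$ is invariant under $A_\infty^\top$, and the restriction has trace zero by nilpotency. If $\Pi$ is the orthogonal projection onto $\mathcal N$, the first equation yields
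$$
0=2\tr(\Pi A_\infty^\top\Pi)=\tr(\Pi G_\infty\Pi)-\tr(\Pi S_\infty\Pi)=1,
$$
a contradiction.
\end{proof}

\begin{Lemma}\label{lmcauchy}
Let $v$ and $\mathcal G$ be holomorphic and satisfy \eqref{dissipative}. Let $E$ be holomorphic on $\mathbb B_\rho$, where $\rho\leq\rho_0$, and suppose that
$$
\|E\|_\rho\leq\epsilon,\qquad0<\delta\leq\tfrac12,\qquad2L\epsilon\leq\alpha\delta.
$$
Then, for every $z\in\mathbb B_{(1-\delta)\rho}$, we have $|\nabla E(z)|\leq4\epsilon|z|/\delta$, and the solution of $\dot z=v-\frac12\mathcal G\nabla E$ starting at $z$ satisfies $|z(s)|\leq e^{-\alpha s}|z|$ for all $s\geq0$. The function
$$
E^+(z)=E(z(h))+\frac14\int_0^h\bigl(\nabla E^\top\mathcal G\,\nabla E\bigr)(z(s))\,ds
$$
is holomorphic on $\mathbb B_{(1-\delta)\rho}$, and
$$
\|E^+\|_{(1-\delta)\rho}\leq e^{-2\alpha h}\epsilon+\frac{4Lh\,\epsilon^2}{\delta^2}.
$$
\end{Lemma}
\begin{proof}
For $0<|z|<(1-\delta)\rho$, the closed ball of radius $\delta|z|$ about $z$ lies in $\mathbb B_\rho$, and $|E|\leq4\epsilon|z|^2$ on it. Cauchy's estimate along complex lines through $z$ gives the gradient bound, which extends to $z=0$ by continuity. Consequently $|\frac12\mathcal G\nabla E|\leq\alpha|z|$ on $\mathbb B_{(1-\delta)\rho}$, and \eqref{dissipative} gives
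$$
\frac{d}{ds}|z(s)|^2\leq-2\alpha|z(s)|^2.
$$
The solution therefore stays in this ball, decays as claimed, and depends holomorphically on its initial point. The two terms of $E^+(z)$ are bounded in modulus by $\epsilon e^{-2\alpha h}|z|^2$ and $\frac14Lh(4\epsilon|z|/\delta)^2$, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be17}
D.~P. Bertsekas, \emph{Value and policy iterations in optimal control and adaptive dynamic programming}, IEEE Trans. Neural Netw. Learn. Syst. \textbf{28} (2017), 500--509. Propositions are numbered as in arXiv:1507.01026.

\bibitem{BJ16}
T.~Bian and Z.-P. Jiang, \emph{Value iteration and adaptive dynamic programming for data-driven adaptive optimal control design}, Automatica \textbf{71} (2016), 348--360.

\bibitem{Ch18}
Y.~Chen, \emph{On the convergence of optimistic policy iteration for the stochastic shortest path problem}, arXiv:1808.08763, 2018.

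\bibitem{Kl68}
D.~L. Kleinman, \emph{On an iterative technique for Riccati equation computations}, IEEE Trans. Automat. Control \textbf{13} (1968), 114--115.

\bibitem{LR95}
P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati equations}, Oxford University Press, 1995.

\bibitem{LPC14}
J.~Y. Lee, J.~B. Park, and Y.~H. Choi, \emph{On integral generalized policy iteration for continuous-time linear quadratic regulations}, Automatica \textbf{50} (2014), 475--489.

\bibitem{LVV12}
F.~L. Lewis, D.~Vrabie, and K.~G. Vamvoudakis, \emph{Reinforcement learning and feedback control}, IEEE Control Syst. Mag. \textbf{32} (2012), no.~6, 76--105.

\bibitem{LWY15}
D.~Liu, Q.~Wei, and P.~Yan, \emph{Generalized policy iteration adaptive dynamic programming for discrete-time nonlinear systems}, IEEE Trans. Syst. Man Cybern. Syst. \textbf{45} (2015), 1577--1591.

\bibitem{Lu69}
D.~L. Lukes, \emph{Optimal regulation of nonlinear dynamical systems}, SIAM J. Control \textbf{7} (1969), 75--100.

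\bibitem{Luo17}
B.~Luo, D.~Liu, T.~Huang, X.~Yang, and H.~Ma, \emph{Multi-step heuristic dynamic programming for optimal control of nonlinear discrete-time systems}, Inform. Sci. \textbf{411} (2017), 66--83.

\bibitem{Ts02}
J.~N. Tsitsiklis, \emph{On the convergence of optimistic policy iteration}, J. Mach. Learn. Res. \textbf{3} (2002), 59--72.

\bibitem{vdW80}
J.~van der Wal, \emph{The method of value oriented successive approximations for the average reward Markov decision process}, OR Spektrum \textbf{1} (1980), 233--242.

\bibitem{VALW07}
D.~Vrabie, M.~Abu-Khalaf, F.~L. Lewis, and Y.~Wang, \emph{Continuous-time ADP for linear systems with partially unknown dynamics}, Proc. IEEE Symposium on Approximate Dynamic Programming and Reinforcement Learning, 2007.

\bibitem{VL09}
D.~Vrabie and F.~L. Lewis, \emph{Generalized policy iteration for continuous-time systems}, Proc. International Joint Conference on Neural Networks, 2009.

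\bibitem{Wang23}
D.~Wang, J.~Wang, M.~Zhao, P.~Xin, and J.~Qiao, \emph{Adaptive multi-step evaluation design with stability guarantee for discrete-time optimal learning control}, IEEE/CAA J. Autom. Sinica \textbf{10} (2023), 1797--1809.

\bibitem{WLY15}
Q.~Wei, D.~Liu, and X.~Yang, \emph{Infinite horizon self-learning optimal control of nonaffine discrete-time nonlinear systems}, IEEE Trans. Neural Netw. Learn. Syst. \textbf{26} (2015), 866--879.

\end{thebibliography}

\end{document}
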